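# A Short Convergence Proof for the Modified ADMM in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yi, Zhang, Yang, Chai, and Johansson studied a modified alternating direction method of multipliers (ADMM) for smooth nonconvex costs on a connected undirected graph. For suitable parameters, they proved an $\mathcal O(1/T)$ stationarity bound and, under the Polyak–Łojasiewicz condition, linear convergence to consensus and to the optimal value. We give a short, self-contained proof of both results. With the network average held fixed, the primal and dual errors contract, up to a gradient error. The motion of the average is then controlled by one convexity inequality and the descent lemma. The proof covers the whole original parameter range and recovers the original constants. Changing one estimate gives the same results for the linearized algorithm.**

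***Index Terms*—ADMM, contraction, distributed optimization, linear convergence, Polyak–Łojasiewicz condition.**

## I. Introduction

Suppose that each of $n\ge2$ networked agents holds a smooth, possibly nonconvex function $f_i:\mathbb R^p\to\mathbb R$. Using only messages between neighbors, the agents must solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Yi *et al.* [1] introduced a modified ADMM for (1) on connected undirected graphs. Their main result [1, Theorem 2] is an explicit linear rate, valid for suitable parameters when $f$ satisfies the Polyak–Łojasiewicz (P–Ł) condition. Their proof, which builds on [2], estimates four components of a potential function separately. It carries the change of the reference gradient through these estimates and closes them with an additional bound on the primal increment.

Related analyses are available for methods that use explicit gradients. Alghunaim and Yuan [3] separated the average from a deviation system, which they made contractive by a similarity transformation. Ou and Lu [4] treated a primal-dual proximal family that includes the linearized ADMM (L-ADMM) of [1]. Both works consider the P–Ł condition, but both linearize the local costs, whereas the modified ADMM solves its local subproblems exactly. We know of no earlier proof of [1, Theorem 2] other than the original one.

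Our contributions are as follows.

1) We replace the componentwise estimates by one lemma about a linear recursion, in which no cost function appears. The change of the reference gradient then enters only once, and no bound on the primal increment is needed.
2) Under the assumptions of [1], we obtain its Theorems 1 and 2 with their stated constants. We require three parameter inequalities, all implied by the conditions in [1]. The separate condition imposed there to make the potential nonnegative is unnecessary.
3) The same argument proves [1, Theorems 3 and 4] for the L-ADMM, whose proofs are omitted in [1].

The error variables and the potential are those of [1] and go back to [2]. We keep them because the constant in the theorem is defined through that potential. Combining a contraction for a fixed target with a bound on the target's drift is a standard tracking argument; see [5] for ADMM, and compare [3]. Viewing the network as a dissipative linear system is also known; see [6] for a continuous-time method with a strongly convex global cost. What is new here is the computation in Lemma 2 and its use to recover the results of [1] without loss.

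Section II collects basic facts. Sections III and IV treat the ADMM and the L-ADMM, and Section V concludes. The Appendix proves Lemma 2.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\|z\|_M^2=\langle z,Mz\rangle$. We write $\otimes$ for the Kronecker product and $\mathbf 1_n$ for the all-ones vector. Young's inequality means $2|\langle a,Mb\rangle|\le\|a\|_M^2+\|b\|_M^2$ for symmetric $M\ge0$.

## II. Preliminaries

### A. Algebraic Graph Theory

Let $(L_{ij})$ be the Laplacian of a connected weighted undirected graph. Denote its smallest positive eigenvalue by $\lambda$ and its largest by $\rho$. Set

$$L=(L_{ij})\otimes I_p,\qquad H=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_p,\qquad K=I-H.$$

Then $H$ and $K$ are complementary orthogonal projections, and $LH=HL=0$. On the range $\mathcal S$ of $K$ we have $\lambda I\le L\le\rho I$. We write $L^{-1}$ for the inverse of $L$ on $\mathcal S$.

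### B. Smooth Functions

A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. If every $f_i$ is $\ell$-smooth, so is $F(x_1,\dots,x_n)=\sum_i f_i(x_i)$. The descent lemma [7, Lemma 1.2.3] then states that

$$F(z+d)\le F(z)+\langle\nabla F(z),d\rangle+\tfrac\ell2\|d\|^2.\tag{2}$$

### C. Polyak–Łojasiewicz Condition

A differentiable function $f$ with minimum value $f^*$ satisfies the P–Ł condition [8] with constant $\nu>0$ if

$$\tfrac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)\quad\text{for all }x.\tag{3}$$

## III. Distributed Alternating Direction Method of Multipliers

We work under the assumptions of [1], where $\ell$, $\lambda$, and $\rho$ are called $L_f$, $\rho_2(L)$, and $\rho(L)$.

*Assumption 1:* The communication graph is undirected and connected.

*Assumption 2:* The function $f$ attains a finite minimum $f^*$.

*Assumption 3:* Every $f_i$ is $\ell$-smooth, with $\ell>0$.

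### A. The Algorithm

Fix $\alpha,\beta,\gamma>0$, arbitrary $x_{i,0}$, and $v_{i,0}$ with $\sum_i v_{i,0}=0$. The algorithm of [1] is

$$
\begin{aligned}
x_{i,k+1}&=\arg\min_x\Big\{f_i(x)+\beta\langle v_{i,k},x\rangle+\frac\gamma2\Big\|x-x_{i,k}+\frac\alpha\gamma\sum_jL_{ij}x_{j,k}\Big\|^2\Big\},\\
v_{i,k+1}&=v_{i,k}+\frac\beta\gamma\sum_jL_{ij}x_{j,k+1}.
\end{aligned}
$$

Condition (5) below gives $\gamma>\ell$, so each subproblem is strongly convex. Put $\eta=1/\gamma$ and stack the local variables. The optimality conditions give

$$x_{k+1}=x_k-\eta\big(\alpha Lx_k+\beta v_k+\nabla F(x_{k+1})\big),\qquad v_{k+1}=v_k+\eta\beta Lx_{k+1}.\tag{4}$$

In particular, $v_k\in\mathcal S$ for all $k$.

Define

$$q=\frac1\lambda+\frac\alpha\beta,\qquad \sigma_0=\frac12+\beta\rho+\eta\beta\rho(\beta+\alpha\rho).$$

For a number $\sigma\ge\sigma_0$, which is used only in the analysis, let

$$m_1=\alpha\lambda-\sigma-\frac12-\eta\alpha^2\rho^2(1+\rho^2),\qquad m_2=\beta-\frac12-\frac q{2\beta}-\frac{\eta\alpha^2}2.$$

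Our parameter condition is

$$m_1>0,\qquad m_2>0,\qquad \frac{q\ell^2}\beta+\eta\ell\le\frac12.\tag{5}$$

*Remark 1:* To satisfy (5) with $\sigma=\sigma_0+\frac32\ell^2$, fix the ratio $\alpha/\beta>\rho/\lambda$, take $\beta$ large, and then take $\gamma$ large. We allow larger $\sigma$ in order to match the constants of [1].

### B. Convergence Analysis

Let $\bar x_k=\frac1n\sum_ix_{i,k}$. The consensus error, dual error, optimality gap, and average gradient are

$$
\begin{aligned}
u_k&=Kx_k, & y_k&=v_k+\tfrac1\beta K\nabla F(Hx_k),\\
\Delta_k&=n(f(\bar x_k)-f^*), & G_k&=H\nabla F(Hx_k)=\mathbf 1_n\otimes\nabla f(\bar x_k).
\end{aligned}
$$

On $\mathcal S$, let $B=L^{-1}+\frac\alpha\beta I$ and

$$P(u,y)=\big(\tfrac12-\eta\sigma\big)\|u\|^2+\langle u,y\rangle+\tfrac12\|y\|_B^2,\qquad D(u,y)=m_1\|u\|^2+m_2\|y\|^2.$$

Write $P_k$ and $D_k$ for their values at $(u_k,y_k)$. The potential is $V_k=P_k+\Delta_k$. Finally, let $\mu$ be the smaller eigenvalue of

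$$\frac12\begin{pmatrix}1-2\eta\sigma&1\\1&\frac1\rho+\frac\alpha\beta\end{pmatrix}.\tag{6}$$

*Lemma 1:* Suppose that Assumption 1 holds, $\sigma\ge\sigma_0$, and $m_1,m_2>0$. Then $\beta>1$, $q>1$, $\eta\alpha\rho<1$, $\eta\sigma<\frac14$, and $0<\mu<\frac12$. Moreover, for $u,y\in\mathcal S$,

$$\mu(\|u\|^2+\|y\|^2)\le P(u,y)\le\|u\|^2+\tfrac{1+q}2\|y\|^2.\tag{7}$$

*Proof:* From $m_1>0$ we get $\alpha\lambda>\beta\rho$, so $\alpha>\beta$ and $q>1$. Then $m_2>0$ gives $2\beta^2>\beta+1$, so $\beta>1$. With $t=\eta\alpha\rho$, the inequality $m_1>0$ also gives

$$0<\eta\sigma<t-(1+\rho^2)t^2\le\frac1{4(1+\rho^2)}<\frac1{2(1+\rho)}.$$

Hence $t<1$, $\eta\sigma<\frac14$, and $1-2\eta\sigma>\frac\rho{1+\rho}$. Since $\frac1\rho+\frac\alpha\beta>\frac{1+\rho}\rho$, the matrix (6) is positive definite, and $0<\mu\le\frac12-\eta\sigma$. Now (7) follows from $(\frac1\rho+\frac\alpha\beta)I\le B\le qI$ and Young's inequality. ∎

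The next lemma describes one iteration with the reference point $Hx_k$ held fixed.

*Lemma 2:* Under the hypotheses of Lemma 1, let $u,y,e\in\mathcal S$ and

$$u'=u-\eta(\alpha Lu+\beta y+e),\qquad y'=y+\eta\beta Lu'.$$

Then, with $s=\eta/(2\beta)$,

$$P(u',y')\le(1-s)P(u,y)-\eta D(u,y)+\tfrac{3\eta}2\|e\|^2-\eta(\sigma-\sigma_0)\|u'\|^2.\tag{8}$$

*Proof:* See the Appendix. ∎

*Theorem 1:* Suppose that Assumptions 1–3 hold and that (5) holds for some $\sigma\ge\sigma_0+\frac32\ell^2$. Then the iterates of (4) satisfy

$$V_{k+1}\le V_k-\eta\big(D_k+\tfrac12\|G_k\|^2\big),\qquad k\ge0.\tag{9}$$

Consequently, for every $T\ge0$,

$$\sum_{k=0}^T\Big(m_1\|u_k\|^2+m_2\|y_k\|^2+\frac n2\|\nabla f(\bar x_k)\|^2\Big)\le\frac{V_0}\eta.\tag{10}$$

*Proof:* Since $\sigma\ge\frac12+\frac32\ell^2\ge\max\{\frac12,\ell\}$, Lemma 1 gives $s<\frac14$ and $\eta\ell<\frac14$. Let

$$d=Hx_{k+1}-Hx_k,\qquad e=\nabla F(x_{k+1})-\nabla F(Hx_k).$$

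Applying $K$ and $H$ to (4) yields

$$u_{k+1}=u_k-\eta(\alpha Lu_k+\beta y_k+Ke),\qquad d=-\eta(G_k+He).\tag{11}$$

The decomposition $x_{k+1}-Hx_k=u_{k+1}+d$ is orthogonal, so smoothness gives

$$\|Ke\|^2+\|He\|^2\le\ell^2\big(\|u_{k+1}\|^2+\|d\|^2\big).\tag{12}$$

**(i)** *Hold the average fixed.* Put $y'=y_k+\eta\beta Lu_{k+1}$. Lemma 2 with input $Ke$, together with (12) and $\sigma-\sigma_0\ge\frac32\ell^2$, gives

$$P(u_{k+1},y')\le(1-s)P_k-\eta D_k-\tfrac{3\eta}2\|He\|^2+\tfrac{3\eta}2\ell^2\|d\|^2.\tag{13}$$

**(ii)** *Move the average.* We have $y_{k+1}=y'+\delta$, where

$$\delta=\tfrac1\beta K\big(\nabla F(Hx_{k+1})-\nabla F(Hx_k)\big),\qquad P(0,\delta)\le\frac{q\ell^2}{2\beta^2}\|d\|^2.$$

By (7), the quadratic form $P$ is convex, so $P(w+w')\le P(w)/(1-s)+P(w')/s$. Take $w=(u_{k+1},y')$ and $w'=(0,\delta)$. Since $1<1/(1-s)<\frac43$, (13) gives

$$P_{k+1}\le P_k-\eta D_k-\tfrac{3\eta}2\|He\|^2+\Big(2\eta\ell^2+\frac{q\ell^2}{\eta\beta}\Big)\|d\|^2.\tag{14}$$

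**(iii)** *Apply the descent lemma.* Since $d=Hd$, (2) gives $\Delta_{k+1}\le\Delta_k+\langle G_k,d\rangle+\frac\ell2\|d\|^2$. By (11), $\|He\|^2=\|G_k+d/\eta\|^2$. Expanding this square, as is usual for inexact gradient steps (see, e.g., [9]), we obtain

$$\Delta_{k+1}\le\Delta_k-\tfrac\eta2\|G_k\|^2+\tfrac\eta2\|He\|^2-\Big(\frac1{2\eta}-\frac\ell2\Big)\|d\|^2.\tag{15}$$

Add (14) and (15). The coefficient of $\|He\|^2$ is negative. Since $2\eta\ell^2<\ell/2$, the coefficient of $\|d\|^2$ is at most $(q\ell^2/\beta+\eta\ell-\frac12)/\eta$, which is nonpositive by (5). This proves (9). Summing (9) and using $V_{T+1}\ge0$ proves (10). ∎

The linear rate needs one more assumption.

*Assumption 4:* The function $f$ satisfies (3) for some $\nu>0$.

*Theorem 2:* Under the hypotheses of Theorem 1 and Assumption 4,

$$\|x_k-\mathbf 1_n\otimes\bar x_k\|^2+n(f(\bar x_k)-f^*)\le(1-\theta)^k\frac{V_0}\mu,\qquad k\ge0,\tag{16}$$

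where $\theta=\eta\min\{m_1,\ 2m_2/(1+q),\ \nu\}\in(0,1)$.

*Proof:* We have $0<\theta\le\eta m_1<\eta\alpha\rho<1$. By (7), $\eta D_k\ge\theta P_k$. By (3), $\frac\eta2\|G_k\|^2\ge\theta\Delta_k$. Thus (9) gives $V_{k+1}\le(1-\theta)V_k$. The left side of (16) equals $\|u_k\|^2+\Delta_k$, which is at most $V_k/\mu$ by (7) and $\mu<1$. ∎

It remains to compare these statements with those of [1]. In our notation, the constants of [1] are

$$
\begin{aligned}
\epsilon_1&=\tfrac32+2\ell^2+\beta\rho, & \epsilon_2&=3(2+\rho^2)\ell^2+\beta\rho(\beta+\alpha\rho),\\
\epsilon_3&=\alpha\lambda-\tfrac12-\epsilon_1, & \epsilon_4&=3\alpha^2\rho^2(1+\tfrac12\rho^2)+\epsilon_2,\\
\epsilon_5&=\frac{2\beta^2-\beta-q}{2\beta}, & \epsilon_6&=\tfrac12\big(\alpha^2+(7+3\rho^2)\beta^2\big),\\
\epsilon_7&=\frac{\beta^2-2q\ell^2\beta-2\ell^2}{4\beta^2}, & \epsilon_8&=\frac\ell2+\frac{q\ell^2}{\beta^2}.
\end{aligned}
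$$

For a chosen $\kappa_2>\rho/\lambda$, put $\bar q=\kappa_2+1/\lambda$. The thresholds $\kappa_3$ and $\kappa_4$ of [1] are the positive roots of $2t^2-t-\bar q$ and $t^2-2\bar q\ell^2t-2\ell^2$, respectively. The hypotheses of [1, Theorems 1 and 2] require in particular that

$$\frac{\beta\rho+2+2\ell^2}\lambda<\alpha\le\kappa_2\beta,\qquad\beta>\max\{\kappa_3,\kappa_4\},\qquad\gamma>\max\Big\{\frac{\epsilon_4}{\epsilon_3},\frac{\epsilon_6}{\epsilon_5},\frac{\epsilon_8}{\epsilon_7}\Big\}.\tag{17}$$

*Corollary 1 (Theorems 1 and 2 of [1]):* Suppose that Assumptions 1–3 and (17) hold, and take $\sigma=\epsilon_1+\eta\epsilon_2$. Then, for every $T\ge0$,

$$\sum_{k=0}^T\big(\|u_k\|^2+\|y_k\|^2+\|G_k\|^2\big)\le\frac{V_0}{\eta\min\{\epsilon_3-\eta\epsilon_4,\ \epsilon_5-\eta\epsilon_6,\ \frac14\}}.$$

If Assumption 4 also holds, then (16) holds with $\theta$ replaced by

$$\epsilon=\frac{2\eta}{1+q}\min\Big\{\epsilon_3-\eta\epsilon_4,\ \epsilon_5-\eta\epsilon_6,\ \frac\nu2\Big\}\in(0,1).$$

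*Proof:* Clearly $\sigma\ge\sigma_0+\frac32\ell^2$. The bounds on $\alpha$ give $\epsilon_3>0$ and $q\le\bar q$. The bound on $\beta$ then gives $\epsilon_5,\epsilon_7>0$. By the bound on $\gamma$,

$$m_1\ge\epsilon_3-\eta\epsilon_4>0,\qquad m_2\ge\epsilon_5-\eta\epsilon_6>0,\qquad\frac12-\frac{q\ell^2}\beta-\eta\ell\ge2(\epsilon_7-\eta\epsilon_8)>0.$$

So (5) holds, and the first claim follows from (10). Since $q>1$, we have $0<\epsilon<\theta$, and the second follows from (16). ∎

*Remark 2:* For this $\sigma$, the quantities $V_0$, $\mu$, and $(1+q)/2$ equal $\tilde V_0$, $\epsilon_{11}-\epsilon_{13}$, and $\epsilon_{14}$ of [1]. Hence $V_0/\mu$ is the constant $c$ of [1], and Corollary 1 gives exactly [1, (15) and (32)]. Theorem 2 has the same prefactor and a strictly smaller contraction factor. The hypothesis $\gamma>1/\epsilon_{15}$ of [1] is not used.

*Remark 3:* The coefficients of $\eta\|u_{k+1}\|^2$ in [1, (52)–(55)] add up, at leading order in $\eta$, to $\frac12+3\ell^2+\beta\rho$. This exceeds the printed $\epsilon_1$ when $\ell>1$. Corollary 1 shows that the theorems nevertheless hold with the printed value.

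## IV. Distributed Linearized Alternating Direction Method of Multipliers

### A. The Algorithm

The L-ADMM of [1] is (4) with $\nabla F(x_{k+1})$ replaced by $\nabla F(x_k)$, again with $v_0\in\mathcal S$.

### B. Convergence Analysis

*Theorem 3:* Take $\sigma=\sigma_0$. Suppose that Assumptions 1–3 and (5) hold and that $\check m_1:=m_1-\frac32\ell^2>0$. Then the L-ADMM satisfies (9) and (10) with $\check m_1$ in place of $m_1$. Under Assumption 4, it also satisfies (16) with the same replacement in $\theta$.

*Proof:* Now (11) holds with $e=\nabla F(x_k)-\nabla F(Hx_k)$, and (12) becomes

$$\|Ke\|^2+\|He\|^2\le\ell^2\|u_k\|^2.$$

Lemma 2 therefore gives (13) with $\check m_1$ in place of $m_1$ and without the last term. Since $\sigma_0>\frac12$, we still have $s<\frac14$. So (14) holds without the summand $2\eta\ell^2$, and (15) is unchanged. In their sum, the coefficient of $\|d\|^2$ is $(q\ell^2/\beta+\eta\ell/2-\frac12)/\eta\le0$. This proves (9), from which (10) and (16) follow as before. ∎

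*Remark 4:* Theorem 3 contains [1, Theorems 3 and 4]. Their potential is $V_k$ with $\sigma=\sigma_0$. Their hypotheses include (17) with $2+2\ell^2$ replaced by $1+\frac32\ell^2$, and with $\epsilon_3,\epsilon_4$ replaced by

$$\check\epsilon_3=\alpha\lambda-\beta\rho-1-\tfrac32\ell^2,\qquad\check\epsilon_4=3(1+\tfrac12\rho^2)(\alpha^2\rho^2+\ell^2)+\beta\rho(\beta+\alpha\rho).$$

Their conclusions are those of Corollary 1 with these replacements. We have $\check m_1\ge\check\epsilon_3-\eta\check\epsilon_4>0$, and the other two comparisons in the proof of that corollary are unchanged.

## V. Conclusion

We derived the four convergence theorems of [1], under their original hypotheses and with their original constants, from one estimate for a linear recursion, convexity of a quadratic form, and the descent lemma. As in [1], the graph is fixed and undirected, and the parameters depend on its spectrum and on the smoothness constant. Whether Lemma 2 has a useful analogue for directed or time-varying graphs is a question for further study.

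## Appendix

### A. Proof of Lemma 2

All operators act on $\mathcal S$. Put $A=\eta\alpha L$, $b=\eta\beta$, and $\xi=by+\eta e$. By Lemma 1, $0\le A\le I$. The definitions give

$$u'+\xi=(I-A)u,\qquad bBL=bI+A.\tag{18}$$

Substituting $y'=y+bLu'$ into $P$ and using the second relation, we obtain the identity

$$2P(u',y')-2P(u,y)=T_1+T_2+T_3+2\eta\sigma\big(\|u\|^2-\|u'\|^2\big),$$

where

$$
\begin{aligned}
T_1&=\|u'\|^2+2b\langle y,u'\rangle-\|u\|^2,\\
T_2&=2\langle y,(I+A)u'-u\rangle,\\
T_3&=b\langle Lu',((2+b)I+A)u'\rangle.
\end{aligned}
$$

Taking squared norms in the first relation of (18) and applying Young's inequality gives

$$
\begin{aligned}
T_1&=\|(I-A)u\|^2-\|u\|^2-\|\xi\|^2-2\eta\langle e,u'\rangle\\
&\le(\eta^2\alpha^2\rho^2-2\eta\alpha\lambda)\|u\|^2+\eta\|e\|^2+\eta\|u'\|^2.
\end{aligned}
$$

Multiplying the same relation by $I+A$ gives $(I+A)u'-u=-A^2u-(I+A)\xi$. We apply Young's inequality twice, and then use $\beta>1$ and $I\le I+A\le2I$:

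$$
\begin{aligned}
T_2&=-2\eta^2\alpha^2\langle y,L^2u\rangle-2\eta\beta\|y\|_{I+A}^2-2\eta\langle y,(I+A)e\rangle\\
&\le\eta^2\alpha^2\big(\|y\|^2+\rho^4\|u\|^2\big)-\eta(2\beta-1)\|y\|_{I+A}^2+\eta\|e\|_{I+A}^2\\
&\le\eta^2\alpha^2\big(\|y\|^2+\rho^4\|u\|^2\big)-\eta(2\beta-1)\|y\|^2+2\eta\|e\|^2.
\end{aligned}
$$

Since $0\le L\le\rho I$,

$$T_3\le\eta\beta\rho(2+\eta\beta+\eta\alpha\rho)\|u'\|^2\le\eta(2\sigma_0-1)\|u'\|^2.$$

Inserting these three bounds into the identity and dividing by two yields

$$P(u',y')-P(u,y)\le-\eta D(u,y)-\frac\eta2\|u\|^2-\frac{\eta q}{2\beta}\|y\|^2+\frac{3\eta}2\|e\|^2-\eta(\sigma-\sigma_0)\|u'\|^2.$$

Finally, (7) and $\beta,q>1$ give $sP(u,y)\le\frac\eta2\|u\|^2+\frac{\eta q}{2\beta}\|y\|^2$. This proves (8). ∎
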